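\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\g}{\gamma}
\newcommand{\s}{\mathit{sup}}
\newcommand{\bs}{\setminus}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cl}[1]{\overline{#1}}
\newcommand{\mxs}[1]{\mathit{mxs}_{#1}}
\newcommand{\mns}{\mathit{mns}}
\newcommand{\bmns}{\mathit{bmns}}
\newcommand{\mxns}{\mathit{mxns}}
\newcommand{\val}{\mathit{val}}
\newcommand{\best}{\mathit{best}}
\newcommand{\key}{\mathit{key}}
\newcommand{\cnt}{\mathit{cnt}}
\newcommand{\FC}[1]{\mathit{FC}_{#1}}
\newcommand{\FG}[1]{\mathit{FG}_{#1}}
\newcommand{\RR}[1]{\mathit{RR}_{#1}}
\newcommand{\RI}[1]{\mathit{RI}_{#1}}
\newcommand{\CRI}[1]{\overline{\mathit{RI}}_{#1}}
\newcommand{\Bstar}[1]{\mathcal{B}^{*}_{#1}}

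\title{Closed Sets Suffice for the Discovery of\\ Bases of Association Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The representative rules are a minimum-size basis for the association rules of a dataset. Balc\'azar, Garc\'{\i}a-Saiz, G\'omez-P\'erez and T\^{\i}rn\u{a}uc\u{a} (arXiv:1012.0735) characterize and generate them by comparing frequent closed sets with frequent minimal generators. The generators, however, can be superpolynomially more numerous than the closed sets and the rules together. We give a characterization that needs one new number per closed set, and compute these numbers without listing the generators. From $N$ frequent closed sets over $m$ items we build, in time $O(mN^2)$, an index that returns the representative rules for any confidence threshold, and any support threshold at least the original one, in time $O(\log N)$ plus linear in the length of the answer. We also count these rules in polynomial time. The index extends to the closure-based basis $\Bstar{\tau,\g}$, which for a single pair of thresholds we obtain in time $O(m^2N+mN^{3/2}\log N)$ plus $O(m)$ per rule.
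\end{abstract}

\section{Introduction}

An association rule $X\to Y$ says that the transactions of a dataset that contain the items in $X$ tend to contain those in $Y$. A miner reports the rules whose \emph{support} and \emph{confidence} reach two thresholds chosen by the user. These rules are usually too many to read, and good thresholds are rarely found at the first attempt. One therefore wants a small basis from which the other rules follow, and a quick way to recompute it when the thresholds change.

For the standard notion of redundancy, the basis is the set of \emph{representative} or \emph{essential} rules \cite{Krys98,AggYu}. It is proved to have minimum size in \cite{Balc10}, where a second basis $\Bstar{}$ is developed for the setting in which the rules of confidence~1 are known separately.

Our starting point is the work of Balc\'azar, Garc\'{\i}a-Saiz, G\'omez-P\'erez and T\^{\i}rn\u{a}uc\u{a} \cite{BGGT}.\footnote{See also the later journal article \cite{TBG}. We have worked from the arXiv text \cite{BGGT}, to which all our comparisons and statement numbers refer.} They found that the algorithm of \cite{Krys01} can miss rules, and replaced its pruning criterion by an exact description of the closed sets that yield representative rules. Their description, and both of their algorithms, range over all frequent minimal generators. With $N$ frequent closed sets and $G\ge N$ frequent minimal generators, the algorithms as written examine about $NG$ pairs. Even after preprocessing, each new confidence threshold requires a scan of the generators for every closed set that yields a rule. The need for generators has been regarded as a cost of representative rules which $\Bstar{}$ avoids \cite{Balc13}.

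We show that this cost can be removed. Our main result, Theorem~\ref{thm:main}, is an index built from the frequent closed sets alone, in time $O(mN^2)$ for $m$ items. It lists the representative rules for any later choice of thresholds in time $O(\log N+L)$, where $L$ is the length of the answer. This is optimal up to the additive logarithm. The same tables count the rules in polynomial time (Theorem~\ref{thm:count}), although there may be superpolynomially many. For a single pair of thresholds we go below the quadratic bound: the two families of closed sets characterized in \cite{BGGT} can be found in time $O(m^2N+mN^{3/2}\log N)$, and $\Bstar{}$ at a further $O(m)$ per rule (Theorem~\ref{thm:single}). To our knowledge these bounds are new.

Indexes for changing thresholds have been proposed before. That of \cite{AggYu} stores the frequent itemsets, and PARAS \cite{PARAS} indexes rules by regions of the support--confidence plane. We share the geometric view of the latter, and use the fact, discussed in \cite{Balc13}, that each rule is representative on an interval of confidences. Our index stores neither the itemsets nor the rules, and an index that lists either cannot have polynomial size (Proposition~\ref{prop:gap}). Antecedents can also be found as minimal hypergraph transversals, for which a conditional quasi-polynomial lower bound has recently been announced \cite{KKW}, or by key enumeration in the manner of \cite{LO}. Key enumeration pays a polynomial in the size of the input for \emph{each} set produced, and it counts only by listing.

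Our main tool is a dynamic program that records the closure of the items already chosen together with the closure of those still to be chosen. Two-sided states of this kind go back to bimachines \cite{Sch}, and they are used for domination problems on graphs of bounded width \cite{BTV,GHKKSV}. Here the frequent closed sets serve as the states on both sides, and a max--min version of the program handles all thresholds at once.

Section~\ref{sec:prel} fixes notation and recalls what we need from \cite{BGGT}. Section~\ref{sec:RR} contains the new characterization, the index and the counting algorithm. Section~\ref{sec:closure} treats $\Bstar{}$, and Section~\ref{sec:single} the case of a single pair of thresholds. Section~\ref{sec:comp} compares the costs and shows that the dependence on $N$ cannot be dropped. Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prel}

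We mostly keep the notation of \cite{BGGT}. Write $[i]=\{1,\dots,i\}$, and let $\U=[m]$ be the set of items. Juxtaposition stands for union, also with a single item as in $Xa$, and $\subset$ is proper inclusion. A dataset is a list of $n$ itemsets, its transactions. The \emph{support} $\s(X)$ is the fraction of them that contain $X$. Given $\tau\in(0,1]$, we call $X$ \emph{frequent} if $\s(X)\ge\tau$.

The \emph{closure} $\cl X$ is the intersection of the transactions containing $X$ (it is $\U$ if there are none), and $X$ is \emph{closed} if $\cl X=X$. Intersections of closed sets are again closed. Since $X$ and $\cl X$ lie in the same transactions,
\begin{equation}\label{eq:cong}
\s(XY)=\s(\cl XY)\qquad\text{and}\qquad \cl{XY}=\cl{\cl XY}.
\end{equation}
We write $\bot=\cl\emptyset$. A \emph{minimal generator} is a set whose proper subsets all have larger support. Let $\FC\tau$ and $\FG\tau$ be the families of frequent closed sets and of frequent minimal generators, and put $N=|\FC\tau|$ and $G=|\FG\tau|$. We assume $N\ge2$ and take logarithms to base~2, so $\log N\le m$.

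The subsets of a minimal generator $X$ have pairwise different closures. Indeed, if $A,B\subseteq X$ had the same closure and $b\in A\bs B$, then $b\in\cl{X\bs b}$. Hence these subsets are minimal generators too, and $|X|\le\log N$ if $X$ is frequent. In particular $N\le G\le(m+1)^{\log N}$.

The input of our algorithms is the list $\FC\tau$ with its supports; they never consult the dataset. We use a random access machine with unit-cost arithmetic and comparisons on indices, transaction counts and thresholds. We rely on two classical data structures.
\begin{description}
\item[Range maxima \cite{BFC}.] An array can be preprocessed in linear time so that the position of a maximum of any subarray is found in constant time.
\item[Point enclosure \cite{Cha}.] Any $M$ axis-parallel rectangles can be preprocessed in time $O(M\log M)$ so that the $k$ rectangles containing a query point are reported in time $O(\log M+k)$. (Half-open sides are handled by passing to ranks.)
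\end{description}

\subsection{Rules and Redundancy}

We write rules as $X\to Z\bs X$ with $X\subset Z$, allowing $X=\emptyset$. The \emph{length} of this rule is $|Z|$. It is \emph{valid} for thresholds $\sigma,\g\in(0,1]$ if $\s(Z)\ge\sigma$ and its confidence $\s(Z)/\s(X)$ is at least $\g$. It is \emph{covered} by $X'\to Z'\bs X'$ if $X'\subseteq X$ and $Z\subseteq Z'$. The set $\RR{\sigma,\g}$ of \emph{representative rules} consists of the valid rules covered by no other valid rule, and $\RI{\sigma,\g}$ is the family of sets $Z$ occurring in them. We reserve $\tau$ for the threshold at which the closed sets were mined, and use $\sigma\ge\tau$ for a threshold chosen later.

For a frequent set $X$, consider the parameters
\begin{align*}
\mxs\sigma(X)&=\max(\{\s(Z)\mid Z\in\FC\sigma,\ Z\supset X\}\cup\{0\}),\\
\mns(X)&=\min(\{\s(X\bs b)\mid b\in X\}\cup\{\infty\}),\\
\bmns(X)&=\min(\{\s(C)\mid C\text{ closed},\ C\subset X\}\cup\{\infty\}).
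\end{align*}
The first two come from \cite{Krys01} and the third from \cite{BGGT}. There, $\mns(X)$ is a minimum over the minimal generators properly contained in $X$. This is the same number, because every set contains a minimal generator of equal support. Note that $X$ is a minimal generator exactly when $\s(X)<\mns(X)$.

\begin{proposition}[{\cite[Propositions 3 and 6]{BGGT}}]\label{prop:known}
Let $X\subset Z$. Then $X\to Z\bs X\in\RR{\sigma,\g}$ if and only if $Z\in\FC\sigma$ and
\begin{equation}\label{eq:known}
\mxs\sigma(Z)<\g\,\s(X)\le\s(Z)<\g\,\mns(X).
\end{equation}
In that case $X$ is a minimal generator.
\end{proposition}

\begin{proof}
The set $Z$ must be closed, since replacing it by $\cl Z$ preserves validity. For $Z\in\FC\sigma$, the middle inequality expresses validity. If another valid rule covers ours, then so does one with $X'=X$ or with $Z'=Z$. The first and the last inequality say, respectively, that there is no such rule. The last two inequalities give $\s(X)<\mns(X)$.
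\end{proof}

The main characterization of \cite{BGGT}, their Proposition~5, states that $Z\in\FC\sigma$ belongs to $\RI{\sigma,\g}$ exactly when $\g\cdot\mathit{mxgs}_{\sigma,\g}(Z)>\mxs\sigma(Z)$. Here $\mathit{mxgs}_{\sigma,\g}(Z)$ is the largest support, not exceeding $\s(Z)/\g$, of a minimal generator properly contained in $Z$, or $0$ if there is none.

\section{Representative Rules from Closed Sets Alone}\label{sec:RR}

We group the rules by the closure of their antecedent. We then need to know which groups are nonempty, and how to list a group without meeting any set outside it.

\subsection{One Parameter Instead of All Minimal Generators}

For a frequent closed set $C$, define
\[
\mxns(C)=\max\{\mns(X)\mid \cl X=C\}.
\]
Unlike $\mathit{mxgs}$, this number depends on neither threshold. Call a pair of frequent closed sets $C\subseteq Z$ \emph{admissible} if $C\ne Z$ or $Z$ is not a minimal generator.

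\begin{proposition}\label{prop:char}
Let $C\subseteq Z$ belong to $\FC\sigma$. There is a rule $X\to Z\bs X$ in $\RR{\sigma,\g}$ with $\cl X=C$ if and only if the pair is admissible and
\begin{equation}\label{eq:char}
\mxs\sigma(Z)<\g\,\s(C)\le\s(Z)<\g\,\mxns(C).
\end{equation}
In that case the antecedents of these rules are exactly the sets $X$ with $\cl X=C$ and $\mns(X)>\s(Z)/\g$.
\end{proposition}

\begin{proof}
For such a rule, $\s(X)=\s(C)$ and $\mns(X)\le\mxns(C)$. So (\ref{eq:known}) gives both (\ref{eq:char}) and $\mns(X)>\s(Z)/\g$. If $C=Z$, the proper subset $X$ shows that $Z$ is not a minimal generator.

Conversely, let the pair be admissible and satisfy (\ref{eq:char}). Some $X$ has $\cl X=C$ and $\mns(X)>\s(Z)/\g$. Every such $X$ is contained in $Z$ and satisfies (\ref{eq:known}), so it is a minimal generator. Admissibility then excludes $X=Z$, and Proposition~\ref{prop:known} applies.
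\end{proof}

\begin{example}\label{ex:first}
Take the dataset of \cite[Example 1]{BGGT}, with transactions $abcdef$, $abcde$, $ab$, $ac$, $bc$, $ad$, and let $\sigma=0.15$. The minimal generators with closure $C=abcde$ are $e$, $bd$, $cd$ and $abc$. The first has $\mns=1$ and the others have $\mns=3/6$. Thus
\[
\mns(C)=2/6,\qquad\bmns(C)=3/6,\qquad\mxns(C)=1.
\]
For $Z=abcdef$ and $\g=0.3$, condition (\ref{eq:char}) holds, and the pair yields the single rule $e\to abcdf$. With either of the older parameters in place of $\mxns(C)$, the last inequality would fail.
\end{example}

\subsection{Computing the Parameter}

The definition of $\mxns(C)$ ranges over too many sets to be evaluated directly, and each value $\mns(X)$ involves $|X|$ different subsets of $X$. The key observation is that, by (\ref{eq:cong}), $\s(X\bs b)$ is determined by two frequent closed sets: the closure of the items of $X$ before $b$, and the closure of those after $b$. We begin by tabulating the operations on closed sets.

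\begin{lemma}\label{lem:tables}
In time $O(mN^2)$ we can compute $\cl{Pa}$ and $\s(PT)$ for all $P,T\in\FC\tau$ and $a\in\U$, marking the entry as undefined when $Pa$, respectively $PT$, is not frequent. In the same time we obtain $\mxs\tau$ and $\bmns$ on $\FC\tau$, and the admissible pairs.
\end{lemma}

\begin{proof}
Test all pairs of frequent closed sets for inclusion, at cost $O(m)$ each. Whenever $P\subseteq Z$, offer $Z$ as a candidate for $\cl{Pa}$ for each $a\in Z$. There is a candidate exactly when $Pa$ is frequent, and the one of largest support is $\cl{Pa}$. We then get $\cl{PT}$ by adding the items of $T$ one at a time. The same scan gives $\mxs\tau$ and $\bmns$. Finally, a closed set $Z$ is a minimal generator exactly when every $Z\bs b$, $b\in Z$, is closed, that is, when $Z$ has $|Z|$ closed subsets of size $|Z|-1$.
\end{proof}

A \emph{state} is a triple $(P,i,S)$ with $P,S\in\FC\tau$, $PS$ frequent and $0\le i\le m$. A \emph{completion} of it is a set $Y\subseteq\U\bs[i]$ with $\cl Y=S$. The \emph{value} of the completion is
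\[
\val_P(Y)=\min\bigl(\{\s(P\cup(Y\bs b))\mid b\in Y\}\cup\{\infty\}\bigr).
\]
Let $\best(P,i,S)$ be the largest value of a completion, or $0$ if there is none. Since $\val_\bot=\mns$, we have
\begin{equation}\label{eq:root}
\mxns(C)=\best(\bot,0,C).
\end{equation}

A \emph{move} of $(P,S)$ is a pair $(a,T)\in\U\times\FC\tau$ with $\cl{Ta}=S$. Its \emph{target} is $(\cl{Pa},a,T)$. By (\ref{eq:cong}), the sets $\cl{Pa}\,T$ and $PS$ have the same closure and support, so the target is a state.

\begin{lemma}\label{lem:split}
The empty set is a completion of $(P,i,S)$ if and only if $S=\bot$. The nonempty completions are the sets $aY'$, where $(a,T)$ is a move of $(P,S)$ with $a>i$ and $Y'$ is a completion of its target. Each arises in exactly one way, and
\begin{equation}\label{eq:split}
\val_P(aY')=\min\{\s(PT),\ \val_{\cl{Pa}}(Y')\}.
\end{equation}
\end{lemma}

\begin{proof}
The first claim is immediate. If $(a,T)$ and $Y'$ are as described, then $aY'\subseteq\U\bs[i]$ and $\cl{aY'}=\cl{aT}=S$. Conversely, to obtain a nonempty completion $Y$ we must take $a=\min Y$, $Y'=Y\bs a$ and $T=\cl{Y'}$. This choice works, because $T\subseteq S$ is frequent and $\cl{Ta}=\cl Y=S$.

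In the minimum defining $\val_P(aY')$, the item $a$ contributes $\s(PY')=\s(PT)$. An item $b\in Y'$ contributes $\s(Pa\cup(Y'\bs b))=\s(\cl{Pa}\cup(Y'\bs b))$. This proves (\ref{eq:split}).
\end{proof}

Consequently, the largest value of a completion that starts with the move $(a,T)$ is
\[
\key(P,a,T)=\min\{\s(PT),\ \best(\cl{Pa},a,T)\},
\]
and this is $0$ if there is no such completion.

\begin{proposition}\label{prop:dp}
All values of $\best$, $\key$ and $\mxns$ can be computed in time $O(mN^2)$.
\end{proposition}

\begin{proof}
We have $\best(P,m,S)=\infty$ if $S=\bot$, and $\best(P,m,S)=0$ otherwise. A completion of $(P,i-1,S)$ either omits $i$ or starts with it. So, by Lemma~\ref{lem:split},
\begin{equation}\label{eq:dp}
\best(P,i-1,S)=\max\bigl(\{\best(P,i,S)\}\cup\{\key(P,i,T)\mid \cl{Ti}=S\}\bigr).
\end{equation}
For fixed $i$, each pair $(P,T)$ contributes to at most one entry, namely that with $S=\cl{Ti}$. Thus level $i-1$ is obtained from level $i$ in time $O(N^2)$. Finish with (\ref{eq:root}).
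\end{proof}

The same table lets us list antecedents with no dead ends, whatever the bound on $\mns$.

\begin{proposition}\label{prop:list}
After $O(mN^2)$ preprocessing, given $C\in\FC\tau$ and a real $\theta\ge0$, we can list the sets $X$ with $\cl X=C$ and $\mns(X)>\theta$, each once and with its items in increasing order, in time $O(1+\sum_X|X|)$.
\end{proposition}

\begin{proof}
Define a procedure $\textsc{List}(X,P,i,S)$ as follows. If $S=\bot$, it outputs $X$. Then, for each move $(a,T)$ of $(P,S)$ with $a>i$ and $\key(P,a,T)>\theta$, it calls $\textsc{List}(Xa,\cl{Pa},a,T)$. The set $X$ is kept on a stack.

We claim that the call outputs exactly the sets $XY$, where $Y$ is a completion of $(P,i,S)$ of value above $\theta$, each once. We use induction on $m-i$ and Lemma~\ref{lem:split}. The empty completion, if present, has value $\infty$ and is output. A move with key at most $\theta$ starts no completion of value above $\theta$. For a move with larger key we have $\s(PT)>\theta$, so by (\ref{eq:split}) the value of $aY'$ exceeds $\theta$ exactly when that of $Y'$ does. This proves the claim. Hence $\textsc{List}(\emptyset,\bot,0,C)$ produces the required sets.

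Every call other than the first is made on a state with $\best>\theta$, and therefore leads to an output. A set $X$ is output at recursion depth $|X|$. So there are at most $1+\sum_X|X|$ calls.

It remains to find the $k$ moves followed by a call in time $O(1+k)$. For each $(P,S)$, store its moves and their keys in an array ordered by item. For each $i$, store the position where the items above $i$ begin. Prepare the arrays for range maxima. Since $(P,a,T)$ determines $S$, the arrays have total length at most $mN^2$, and all this takes time $O(mN^2)$. A call now proceeds in the usual way. It finds a largest key in the relevant subarray and stops if that key is at most $\theta$. Otherwise it reports the move and recurses on both sides of it. This takes at most $2k+1$ range queries.
\end{proof}

\subsection{An Algorithm for All Thresholds}

It remains to find the pairs satisfying (\ref{eq:char}) without inspecting the others.

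\begin{theorem}\label{thm:main}
From $\FC\tau$ and its supports one can build, in time and space $O(mN^2)$, an index with the following property. Given any $\sigma\in[\tau,1]$ and $\g\in(0,1]$, it lists $\RR{\sigma,\g}$ without repetitions in time $O(\log N+L)$, where $L$ is the total length of these rules. It lists $\RI{\sigma,\g}$ within the same bound, $L$ being then the total size of these sets.
\end{theorem}

\begin{proof}
For $\sigma\ge\tau$, the number $\mxs\sigma(Z)$ equals $\mxs\tau(Z)$ if $\sigma\le\mxs\tau(Z)$, and is $0$ otherwise. For an admissible pair $C\subseteq Z$, put
\[
u=\frac{\s(Z)}{\mxns(C)},\qquad v=\frac{\s(Z)}{\s(C)},\qquad w=\frac{\mxs\tau(Z)}{\s(C)},
\]
with $u=0$ if $\mxns(C)=\infty$. Then $Z\in\FC\sigma$ and (\ref{eq:char}) both hold if and only if $(\sigma,\g)$ lies in one of the two disjoint rectangles
\begin{equation}\label{eq:rect}
(0,\mxs\tau(Z)]\times(\max\{u,w\},v],\qquad(\mxs\tau(Z),\s(Z)]\times(u,v].
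\end{equation}
Store the nonempty ones among these at most $2N^2$ rectangles for point enclosure. This takes time $O(N^2\log N)$, which is $O(mN^2)$.

A query returns the $k$ relevant pairs, each once, in time $O(\log N+k)$. For each of them, apply Proposition~\ref{prop:list} with $\theta=\s(Z)/\g$, and write each $Z\bs X$ in time $O(|Z|)$ by merging sorted lists. By Proposition~\ref{prop:char} this produces exactly $\RR{\sigma,\g}$, and each pair gives at least one rule, so $k\le L$. A rule determines its pair, so none is repeated.

For $\RI{\sigma,\g}$, note that the rectangles of a fixed $Z$ have only two possible first sides, which are disjoint. For each of the two, sort the second sides and merge them into disjoint intervals. Store the resulting rectangles in a second point enclosure structure. A query to it reports each member of $\RI{\sigma,\g}$ once, and nothing else.
\end{proof}

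Algorithms~\ref{alg:pre} and~\ref{alg:query} summarize the two phases.

\begin{algorithm}[ht]
\caption{Building the index}\label{alg:pre}
\begin{algorithmic}[1]
\STATE Input: $\FC\tau$ with supports
\STATE compute the tables of Lemma~\ref{lem:tables} and level $m$ of $\best$
\FOR{$i=m,m-1,\dots,1$}
\STATE compute the keys of the moves with item $i$, and level $i-1$ by (\ref{eq:dp})
\ENDFOR
\STATE prepare the arrays of moves for range maxima
\STATE store the rectangles (\ref{eq:rect}) of all admissible pairs
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Answering a query}\label{alg:query}
\begin{algorithmic}[1]
\STATE Input: thresholds $\sigma\ge\tau$ and $\g$
\FORALL{pairs $(C,Z)$ with a rectangle containing $(\sigma,\g)$}
\STATE run $\textsc{List}(\emptyset,\bot,0,C)$ with $\theta=\s(Z)/\g$
\STATE output $X\to Z\bs X$ for each $X$ it produces
\ENDFOR
\end{algorithmic}
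\end{algorithm}

\subsection{Counting Without Listing}

A user may want to know the size of a basis before asking for it. Counting minimal generators is \#P-hard when only the dataset is given (see \cite{HS}). With the closed sets at hand, both generators and rules can be counted efficiently.

\begin{theorem}\label{thm:count}
Let $d\le\min\{n,N\}$ be the number of distinct supports in $\FC\tau$. For $\sigma\ge\tau$, the number $|\RR{\sigma,\g}|$ can be computed with $O(dmN^2)$ operations. The numbers of minimal generators of all frequent closed sets can be computed with $O(mN^2)$ operations in total. The counters involved have $O(m)$ bits.
\end{theorem}

\begin{proof}
Let $\cnt_\theta(P,i,S)$ be the number of completions of value above $\theta$. For $i=m$ it is $1$ if $S=\bot$, and $0$ otherwise. Lemma~\ref{lem:split} gives
\[
\cnt_\theta(P,i-1,S)=\cnt_\theta(P,i,S)+\sum_{T:\ \cl{Ti}=S,\ \s(PT)>\theta}\cnt_\theta(\cl{Pi},i,T).
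\]
As in Proposition~\ref{prop:dp}, one value of $\theta$ costs $O(mN^2)$ operations. By Proposition~\ref{prop:char}, $|\RR{\sigma,\g}|$ is the sum of $\cnt_{\s(Z)/\g}(\bot,0,C)$ over the admissible pairs in $\FC\sigma$ that satisfy (\ref{eq:char}). At most $d$ values of $\theta$ occur, and no count exceeds $3^m$.

The number of minimal generators with closure $C$ is $\cnt_{\s(C)}(\bot,0,C)$. Moves preserve $\s(PS)$. So a single table, which uses $\theta=\s(PS)$ at the state $(P,i,S)$, serves all $C$.
\end{proof}

\section{The Closure-Based Basis}\label{sec:closure}

The basis $\Bstar{\sigma,\g}$ of \cite{Balc10,BGGT} is obtained by taking the valid rules $C\to Z\bs C$ with both $C$ and $Z$ closed, and keeping those covered by no other rule of this kind. Let $\CRI{\sigma,\g}$ be the family of sets $Z$ occurring in it. Here each pair of closed sets gives at most one rule, so the work is lighter.

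\begin{proposition}\label{prop:bstar}
Let $C\subset Z$ belong to $\FC\sigma$. Then $C\to Z\bs C\in\Bstar{\sigma,\g}$ if and only if
\begin{equation}\label{eq:bstar}
\mxs\sigma(Z)<\g\,\s(C)\le\s(Z)<\g\,\bmns(C).
\end{equation}
Moreover, Theorem~\ref{thm:main} holds with $\Bstar{\sigma,\g}$ and $\CRI{\sigma,\g}$ in place of $\RR{\sigma,\g}$ and $\RI{\sigma,\g}$.
\end{proposition}

\begin{proof}
Argue as in Proposition~\ref{prop:known}. The competing antecedents are now the proper closed subsets of $C$, whose least support is $\bmns(C)$. For the index, use the rectangles (\ref{eq:rect}) of the pairs $C\subset Z$, with $\bmns(C)$ in place of $\mxns(C)$.
\end{proof}

Condition (\ref{eq:bstar}) is that of \cite[Proposition 9]{BGGT} with one correction: the statement printed there has $\mns(C)$ instead of $\bmns(C)$. The change is needed when $C$ is not a minimal generator.

\begin{example}
Take three transactions $abc$, one $ab$ and four $d$, with $\sigma=1/8$ and $\g=0.7$. The rule $ab\to c$ has confidence $3/4$. It is in the basis, because its only competitor, $\emptyset\to abc$, has confidence $3/8$. However, $\g\,\mns(ab)=2.8/8<\s(abc)$.
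\end{example}

\section{A Single Pair of Thresholds}\label{sec:single}

When only one pair $(\tau,\g)$ is of interest, we need not look at all pairs of closed sets. We first need a faster way to build the table of closures.

\begin{lemma}\label{lem:fast}
The table of the sets $\cl{Pa}$, for $P\in\FC\tau$ and $a\in\U$, can be computed in time $O(m^2N)$. In the same time we obtain $\mxs\tau$ and $\bmns$ on $\FC\tau$, and find which of its members are minimal generators.
\end{lemma}

\begin{proof}
Let $\mathcal C_i=\{Z\cap[i]\mid Z\in\FC\tau\}$. This family is closed under intersection. We represent its members by the nodes at depth $i$ in the binary trie of $\FC\tau$, which we build, with cardinalities, in time $O(mN)$. Let $h_i(X)$ be the least member of $\mathcal C_i$ containing $X$, undefined if there is none. We compute $h_i(Pa)$ for all $P\in\mathcal C_i$ and $a\in[i]$, for $i=1,\dots,m$ in turn. The last table is the required one.

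At step $i$, first compute $h_i(Yi)$ for all $Y\in\mathcal C_{i-1}$, in order of decreasing size. If $Yi\in\mathcal C_i$, the answer is $Yi$. Otherwise, any member of $\mathcal C_i$ containing $Yi$ contains some $a\in[i-1]\bs Y$, and hence contains $Y_a=h_{i-1}(Ya)$. So the answer is the smallest of the sets $h_i(Y_ai)$ that are defined, and is undefined if none is.

Now let $P\in\mathcal C_i$ and $a\in[i]$, and put $Y=h_{i-1}(Pa\bs i)$. This is $P\bs i$ if $a=i$, and an entry of the previous table if $a<i$. If $Y$ is undefined, so is $h_i(Pa)$. Otherwise every member of $\mathcal C_i$ that contains $Pa$ contains $Y$. Hence, if $i\in Pa$, then $h_i(Pa)=h_i(Yi)$. If $i\notin Pa$, then $h_i(Pa)$ is $Y$ when $Y\in\mathcal C_i$, and $Yi$ otherwise. Step $i$ takes time $O(mN)$.

Finally, if $P$ is a maximal proper closed subset of $Z\in\FC\tau$, then $Z=\cl{Pa}$ for each $a\in Z\bs P$. So one pass over the entries with $a\notin P$ gives $\mxs\tau$, $\bmns$, and the number of closed subsets of size $|Z|-1$ of each $Z$.
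\end{proof}

The next lemma performs many inclusion tests at once. It is a Boolean form of the fast zeta transform on lattices \cite{BHKKNP}, and uses the prefix-preserving extensions familiar from closed set mining \cite{UAUA}.

\begin{lemma}\label{lem:batch}
Suppose the table of Lemma~\ref{lem:fast} is given. Let $A$ be a list of frequent closed sets, possibly with repetitions, and let $Q\subseteq\FC\tau$.
\begin{enumerate}
\item The members of $Q$ that properly contain some entry of $A$ can be found in time $O(mN+|A|)$.
\item The $K$ pairs $(C,Z)\in A\times Q$ with $C\subseteq Z$ can be listed in time $O(mN+|A|+mK)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim, search the graph with arcs from $P$ to $\cl{Pa}$, $a\notin P$. The sets reachable from $C$ in at least one step are its proper supersets in $\FC\tau$.

For the second, let $Q(P,i)=\{Z\in Q\mid P\subseteq Z,\ Z\cap[i]=P\cap[i]\}$. Then $Q(P,m)=Q\cap\{P\}$. If $i\notin P$, $Pi$ is frequent and $\cl{Pi}\cap[i-1]=P\cap[i-1]$, then $Q(P,i-1)$ is the disjoint union of $Q(P,i)$ and $Q(\cl{Pi},i)$. Otherwise $Q(P,i-1)=Q(P,i)$. Indeed, any $Z\in Q(P,i-1)\bs Q(P,i)$ has $i\in Z\bs P$, hence $P\subset\cl{Pi}\subseteq Z$. This forces the three conditions and $Z\in Q(\cl{Pi},i)$; the converse is immediate.

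This recurrence tells us in time $O(mN)$ which families $Q(P,i)$ are nonempty. For each entry $C$ of $A$, unfold $Q(C,0)$, entering only nonempty families. Each member is reached once, at a cost of $O(m)$.
\end{proof}

\begin{theorem}\label{thm:single}
Given $\FC\tau$ with its supports, and $\g\in(0,1]$, one can compute
\begin{enumerate}
\item $\RI{\tau,\g}$ and $\CRI{\tau,\g}$ in time $O(m^2N+mN^{3/2}\log N)$;
\item $\Bstar{\tau,\g}$ in time $O(m^2N+mN^{3/2}\log N+m|\Bstar{\tau,\g}|)$;
\item $\RR{\tau,\g}$ in time $O(m^2N+mN\min\{N,\sqrt G\log N\}+m|\RR{\tau,\g}|)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:fast}. We form $g$ \emph{records}, each consisting of an itemset, its closure and two coordinates $(x,y)$. For the first two claims, the records are the sets $C\in\FC\tau$ with coordinates $(\s(C),\bmns(C))$, so $g=N$.

For the third claim, the records are the sets $X\in\FG\tau$ with coordinates $(\s(X),\mns(X))$, so $g=G$. We find them depth first, starting from $\emptyset$ and appending larger items. A candidate has at most $1+\log N$ items, so $O(\log^2N)$ table lookups give its closure and coordinates. The cost is thus $O(m\log^2N)$ per generator. If more than $(N/\log N)^2$ generators appear, we stop and use Theorem~\ref{thm:main}. In that case $\sqrt G\log N>N$ and the claimed bound holds. We may therefore assume $\sqrt G\log N\le N$, and then the search costs $O(mN\sqrt G\log N)$.

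Say that $Z\in\FC\tau$ \emph{selects} a record if $\mxs\tau(Z)/\g<x\le\s(Z)/\g<y$. By Propositions~\ref{prop:known} and~\ref{prop:bstar}, the rules sought are the pairs in which $Z$ selects a record and contains its closure, except for at most $N$ pairs in which the itemset is $Z$ itself.

We arrange the records as in a range tree. Sort them by $x$, and halve the list recursively into \emph{blocks}, on $O(\log N)$ levels. Sort each block by decreasing $y$, and cut it into consecutive \emph{chunks} of exactly $b=\lceil\sqrt g\,\rceil$ records, leaving fewer than $b$ at the end. There are $O(\sqrt g\log N)$ chunks. The sorting costs $O(g\log^2N)$, which in both cases is $O(mN\sqrt g\log N)$.

For a given $Z$, the condition on $x$ defines a disjoint union of $O(\log N)$ blocks. In each of them, the condition on $y$ defines an initial segment. So the records selected by $Z$ split into at most $\sqrt g$ whole chunks and $O(\sqrt g\log N)$ further records. Test the latter directly for inclusion in $Z$, and register $Z$ with each of the whole chunks. Over all $Z$ this costs $O(mN\sqrt g\log N)$.

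Now apply Lemma~\ref{lem:batch} to each chunk, with $A$ the closures of its records and $Q$ the sets registered with it. This costs $O(mN\sqrt g\log N)$ in total, plus $O(m)$ per pair listed. No pair is listed twice, because the splitting for each $Z$ is disjoint. This proves the second and third claims. Using the first part of Lemma~\ref{lem:batch} instead, we obtain $\CRI{\tau,\g}$ without listing rules.

Finally, $Z\in\FC\tau$ is in $\RI{\tau,\g}$ exactly when some $X\subset Z$ satisfies $\mxs\tau(Z)<\g\,\s(X)\le\s(Z)$. Indeed, shrinking such an $X$ as long as the right inequality holds preserves the left one and ends in (\ref{eq:known}). In the same way, $Z\in\CRI{\tau,\g}$ exactly when some closed $X\subset Z$ satisfies these inequalities. Distinguishing $\cl X\subset Z$ from $\cl X=Z$ gives
\[
\RI{\tau,\g}=\CRI{\tau,\g}\cup\{Z\in\FC\tau\bs\FG\tau\mid\mxs\tau(Z)<\g\,\s(Z)\},
\]
and the last family is available from Lemma~\ref{lem:fast}.
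\end{proof}

\section{Analytical Comparison}\label{sec:comp}

Table~\ref{tab:comp} compares our bounds with the algorithms of \cite{BGGT}, implemented as written.

\begin{table}[ht]
\centering
\caption{Running times; $L$ is the length of the answer}\label{tab:comp}
\smallskip
\begin{tabular}{|l|c|c|}\hline
Task&\cite{BGGT}&This paper\\\hline
Preprocessing&$\Omega(NG)$&$O(mN^2)$\\
Rules for a new $\g$&$\Omega(N+|\RI{\tau,\g}|\,G)$&$O(\log N+L)$\\
Rules for a new $\sigma\ge\tau$&new preprocessing&$O(\log N+L)$\\
$\RI{\tau,\g}$, single run&$\Omega(NG)$&$O(m^2N+mN^{3/2}\log N)$\\
Number of rules&by listing&$O(mN^3)$ operations\\\hline
\end{tabular}
\end{table}

Any implementation of those algorithms takes time $\Omega(G)$. The following datasets show that the gap is then superpolynomial, even when no item implies another.

\begin{proposition}\label{prop:gap}
Fix $\g\in(0,1)$. For every even $k\ge2$ there is a dataset with $n=O(k)$ transactions and $m\le k2^k$ items such that, for $\tau=1/n$,
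\[
N\le4^k,\qquad|\RR{\tau,\g}|=1,\qquad G\ge|\RR{\tau,1}|\ge2^{k^2-O(k\log k)}.
\]
\end{proposition}

\begin{proof}
The items are the pairs $(j,A)$ with $j\in[k]$, $A\subseteq[2k]\bs[k]$ and $|A|=k/2$. There are $q=\binom k{k/2}\ge2^k/(k+1)$ choices of $A$. For $v\in[2k]$, let the transaction $t_v$ consist of the items $(j,A)$ with $v\notin\{j\}\cup A$. Add $\lceil2k\g/(1-\g)\rceil$ copies of $\U$.

Every set is frequent. A closed set is determined by the $t_v$ that contain it, so $N\le4^k$. The rule $\emptyset\to\U$ is valid at $\g$ and covers every rule.

Each set $X=\{(1,A_1),\dots,(k,A_k)\}$ is a minimal generator, because $t_j$ contains all its items but the $j$-th. If $A_j\ne A_1$ for some $j$, then $(1,A_j)\in\cl X\bs X$, and $X\to\cl X\bs X$ is in $\RR{\tau,1}$ by Proposition~\ref{prop:known}. This gives $q^k-q$ rules. Finally, a rule of $\RR{\tau,1}$ is determined by its antecedent, so $G\ge|\RR{\tau,1}|$.
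\end{proof}

On these datasets our index is built in time $2^{O(k)}$. A method that visits all minimal generators spends time $2^{\Omega(k^2)}$ to return a single rule, and an index that stores the rules for all thresholds needs that much space. Since $G\le(m+1)^{\log N}$, this growth of $G$ is the largest possible, up to the constant in the exponent.

One may ask whether the closed sets can be avoided as well. They cannot, even with a fixed confidence and no effective support constraint. We use the following theorem of \cite{BGKM}: given a dataset, an integer $t$ and some of the maximal itemsets contained in at least $t$ transactions, it is NP-complete to decide whether there is another. Hence, unless $\mathrm P=\mathrm{NP}$, these maximal sets cannot be listed in time polynomial in the sizes of input and output.

\begin{proposition}\label{prop:hard}
Fix a rational $\g\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, neither $\RR{1/n,\g}$ nor $\Bstar{1/n,\g}$ can be listed in time polynomial in the sizes of the dataset and of the output.
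\end{proposition}

\begin{proof}
Let $\g=p/q$ with integers $0<p<q$. Take a dataset with $n_0$ transactions, and let $1\le t\le n_0$. Add $M=2pn_0-t$ copies of $\U$ and $2(q-p)n_0+t-n_0>0$ empty transactions, so that $n=2qn_0$.

For $Z\ne\emptyset$, the rule $\emptyset\to Z$ is valid exactly when $Z$ lies in at least $t$ original transactions. The maximal such sets are closed in the new dataset, and so is $\emptyset$. Therefore, in either basis, the rules with empty antecedent give exactly the nonempty maximal sets.

Since $M\ge pn_0$, every rule with nonempty antecedent has confidence at least $M/(M+n_0)\ge p/(p+1)\ge\g$. So the remaining members of the two bases have the form $a\to\U\bs a$ and $\cl a\to\U\bs\cl a$, respectively, and there are at most $m$ of them. An algorithm as in the statement would thus list the maximal sets in output-polynomial time.
\end{proof}

\section{Conclusions}\label{sec:concl}

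The representative rules can be obtained from the frequent closed sets without enumerating the minimal generators. One threshold-independent parameter identifies the pairs of closed sets that yield rules. The table that computes it also lists the rules at a cost proportional to their length, and a variant of it counts them. For a single pair of thresholds, the closed sets that yield rules of either basis can be found in time subquadratic in $N$.

Our results are worst-case bounds, and we have not tested the algorithms on data. The space $O(mN^2)$ of the index may be too large in practice when there are many closed sets. We also do not know whether the exponents $2$ in Theorem~\ref{thm:main} and $3/2$ in Theorem~\ref{thm:single} are best possible. In particular, it remains open whether either basis can be computed in time nearly linear in the number of closed sets and rules, up to a polynomial in~$m$.

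\end{document}
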